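# A cube-root law for online packet scheduling with grid and harvested energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known number $P$ of packets, arriving at unknown times, must cross a Gaussian link by a common deadline. Harvested energy is free, grid energy is to be minimized, and the rate may vary within a packet. Suppose the harvest is at most a fraction $1-1/m$ of the least energy $E_0$ that any arrival sequence requires. The known competitive ratio is $m(1+\ln P)$, and we ask how the ratio really depends on $m$. With an unlimited battery, the optimal ratio, maximized over $P$, converges as the mean rate grows to
$$\Gamma(m)=\min_{0<w\le1}\max\Big\{\frac{e^w}{2w},\ 1+m\Big(\frac{\sinh w}{w}-1\Big)\Big\}=\Big(\frac m{24}\Big)^{1/3}+\frac23+O(m^{-1/3}).$$
At every fixed mean rate the optimal ratio is $\Theta(m^{1/3})$ against adversarial harvests, while the known algorithm has ratio $\Theta(m^{1/2})$. If the battery holds $\gamma E_0$ for a fixed $\gamma\in(0,1)$, the optimal exponent becomes $1/2$. Extra online storage of order $m^{-1/3}E_0$ is necessary and sufficient to restore the cube root.

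## I. Introduction

A transmitter that harvests most of its energy buys only a small remainder from the grid. Energy wasted by its scheduler is added to that remainder in full. If 99% of the supply is renewable, wasting 1% doubles the bill. One might therefore expect the relative cost of not knowing the future to grow in inverse proportion to the grid's share. We show that it grows much more slowly.

The offline problem of sending packets by a common deadline with least energy was solved in [2]. Offline schedules for a harvesting transmitter were found in [3], and for a transmitter with both sources in [4]. Competitive analyses with harvesting as the only source treat completion time [5] and throughput [6]. In the related speed scaling problem [7], [8], including its solar-powered version [9], the total work is not known in advance. Competitive ratios that depend on the amount of renewable supply appear in storage management [10], where demand is inflexible and prices are uncertain.

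The closest work is that of Deshmukh and Vaze [1], in which the number of packets $P$ is known and their arrival times are arbitrary. Their Assumption 1 says that the expected harvest is at most $1-1/m$ times the offline energy, for every arrival sequence. For harvests that are identically distributed over time, they prove that their algorithm EH-ON has ratio at most $m(1+\ln P)$. They treat $m$ as a constant and ask about the dependence on $P$. We know of no work on the dependence on $m$, which is the parameter that grows as the supply becomes renewable.

We determine this dependence, allowing every schedule to change its rate within a packet. Our algorithm TILT replaces the constant-rate plans of [1] by plans that start slowly and speed up. Let $\rho$ be the mean rate in nats per unit time. With an unlimited battery and $\rho\ge1$, TILT has ratio at most $\Gamma\big(m/(1-e^{-\rho})\big)$ for every $P$, with no assumption on when the harvest arrives (Theorem 1). For a suitable $P$ and high rates, no algorithm beats $\Gamma(m)$ by any fixed margin, even if the harvested power is constant and known (Theorem 2).

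We then drop the assumption of [1] that the battery never overflows. At each fixed rate we find the order of the optimal ratio for every fixed positive battery size and every amount of extra online storage (Theorems 3 and 4). These lower bounds hold even if all packets are present from the start. Thus uncertainty about the packets alone, or about the harvest alone, forces the cube root. Finally, we show that EH-ON, with an unlimited battery and at a fixed rate, has ratio $\Theta(\sqrt m)$ (Theorem 5).

## II. Model

We scale time so that the deadline is $1$. There are $P$ packets of $\rho/P$ nats each; in the notation of [1], $\rho=PB\ln2/T$. They arrive at times $0=r_0\le\dots\le r_{P-1}<1$. Put
$$W_i=\frac{(P-i)\rho}{P},\qquad \rho_i=\frac{W_i}{1-r_i}.$$

**Definition 1.** A *schedule* is a rate function $s:[0,1]\to[0,\infty)$ of finite energy with $\int_0^1s=\rho$ and $\int_{r_i}^1s\ge W_i$ for all $i$. Its power is $p=e^s-1$, and $E(t)=\int_0^tp$.

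Packets are served in order. The rate may change during a packet, as in [1, Remark 1]. Write
$$N=e^\rho,\qquad E_0=N-1,\qquad \kappa=N/E_0,\qquad \varphi(y)=e^y-1-y.$$
Every schedule satisfies
$$E(1)=E_0+N\int_0^1\varphi(s-\rho).\tag{1}$$
So $E_0$ is the least possible energy, and it is attained when all packets arrive at time $0$. Since $-z-\ln(1-z)\ge z^2/2$ on $[0,1)$, we also have
$$\varphi(y)\ge\tfrac12\big((1-e^y)^+\big)^2.\tag{2}$$

Let $H(t)$ be the energy harvested in $[0,t]$, including any initial charge. It may be any nondecreasing right-continuous function.

**Definition 2.** A *sourcing* of a schedule with battery capacity $C\in(0,\infty]$ consists of the cumulative grid energy $G(t)$ and the cumulative lost energy $L(t)$. Both are nonnegative, nondecreasing and right-continuous, and the charge
$$b(t)=H(t)+G(t)-E(t)-L(t)$$
must stay in $[0,C]$. The cost is $G=G(1)$.

The *greedy* sourcing uses the grid only when $b=0$ and loses energy only when $b=C$. It is given by the Skorokhod reflection of $H-E$ in $[0,C]$, which exists and is unique [11]. Its grid process is continuous, and its charge has no downward jumps. If it never overflows, then
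$$G=\sup_t\,(E(t)-H(t))^+.\tag{3}$$

**Assumption 1.** For a known $m>1$, the deficit $D=E_0-H(1)$ is at least $E_0/m$.

Assumption 1 of [1] is imposed for every arrival sequence, so it is equivalent to $\mathbb E[D]\ge E_0/m$. Theorem 1 covers that form too. We write $M=\kappa m$, so that $E_0/m=N/M$.

**Definition 3.** An *online algorithm* knows $P$, $\rho$, $m$ and the battery capacities, and sees packets and harvest as they arrive. It is *$R$-competitive* if $G\le R\,G_{\rm OPT}$ on every input satisfying Assumption 1. Here $G_{\rm OPT}$ is the infimum of the cost over all schedules and sourcings. The infimum of the achievable $R$ is denoted by $\mu^*$.

**Remark 1.** Randomization does not help. Replace the rate, the grid energy and the charge of a randomized algorithm by their expectations. The result is a schedule whose power is at most the expected power, by convexity, and the difference can be counted as lost energy. So our lower bounds need only treat deterministic algorithms.

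## III. Unlimited Battery

In this section $C=\infty$. For $w>0$ put
$$c_w=\frac{e^w}{2w},\qquad \delta_w=\frac{\sinh w}{w}-1,\qquad\text{so that}\qquad c_w(1-e^{-2w})=1+\delta_w.\tag{4}$$
The function $c_w$ decreases on $(0,1]$ from $\infty$ to its global minimum $e/2$. In this notation, $\Gamma(m)=\min_{0<w\le1}\max\{c_w,1+m\delta_w\}$.

### A. Offline Schedules

Let $\hat s$ be the schedule of least total energy. We use the following facts from [2], also recalled in [1, Section III-A]. The function $\hat s$ is a nondecreasing step function, and each step begins at an arrival time $r_i$ with $\int_{r_i}^1\hat s=W_i$.

With harvesting, $\hat s$ need not minimize the grid energy, because it can pay to wait for the harvest. We therefore compare with an arbitrary schedule $s^*$. Denote its energy by $E^*(t)$, its cost by $g$, and its *excess* by $\Delta=E^*(1)-E_0\ge0$. Energy balance gives
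$$g\ge\Delta+D.\tag{5}$$

### B. Online Algorithm TILT

Algorithm ON of [1] sends packet $i$ at rate $\max_{\ell\le i}\rho_\ell$, and EH-ON sources this schedule greedily. Each $\rho_\ell$ is a constant-rate plan for $[r_\ell,1]$. We tilt that plan so that it rises from $\rho_\ell-w$ to $\rho_\ell+w$:
$$\sigma(t)=\max_{i:\,r_i\le t}\Big\{\rho_i+w-2w\,\frac{1-t}{1-r_i}\Big\}.\tag{6}$$

**Algorithm TILT$(w)$**, for $0<w\le\min\{1,\rho\}$. Transmit at rate $\sigma(t)$ whenever data is waiting, and use the greedy sourcing.

**Lemma 1.** *TILT$(w)$ meets the deadline, and its power is at most $e^\sigma-1$.*

*Proof.* We have $\sigma\ge\rho_0-w=\rho-w\ge0$, which gives the power bound. Also $\int_{r_i}^1\sigma\ge W_i$ for each $i$. Suppose data remains at time $1$. Let $i$ be the first packet of the last busy period. That period is $[r_i,1]$, and it would send at least $W_i$ nats, a contradiction. ∎

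### C. Competitive Ratio Analysis of TILT

A bound on total energy is not enough, because by (3) the grid is also needed when energy is spent too early. The next lemma controls every initial interval against every competing schedule. Its proof bounds a maximum of interval averages through the distribution of the offline rate. This follows the use of the Hardy–Littlewood maximal inequality in speed scaling [8], and it uses the standard stop-loss transform.

**Lemma 2.** *For every $w>0$, every schedule $s^*$ with excess $\Delta$, and every $t\in[0,1]$,*
$$\int_0^t\big(e^{\sigma}-e^{s^*}\big)\le(c_w-1)\Delta+\delta_wN.$$

*Proof.* By continuity we may take $t<1$. For real $y$ let $Q_t(y)=\int_t^1(s^*-y)^+$. This function is continuous, falls from $\infty$ to $0$, and is strictly decreasing where it is positive. Let $q_t(z)$, for $z>0$, be its inverse, and put $q=q_0$. Since $\int(a-y)^+e^y\,dy=e^a$, Fubini's theorem gives
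$$\int_0^\infty e^{q_t(z)}dz=\int_{-\infty}^{\infty}Q_t(y)e^y\,dy=\int_t^1e^{s^*}.\tag{7}$$
For $t=0$ this equals $N+\Delta$.

Feasibility of $s^*$ gives $Q_0(y)\ge(1-r_i)(\rho_i-y)$, and hence
$$q(z)\ge\rho_i-\frac z{1-r_i}\qquad\text{for all }i.\tag{8}$$
Comparing with (6), we get $\sigma(\tau)\le w+q(2w(1-\tau))$ for $\tau<1$. Therefore
$$\int_0^te^\sigma\le c_w\int_h^{2w}e^{q(z)}dz,\qquad h=2w(1-t).\tag{9}$$

We bound from below the two parts of $\int_0^\infty e^q$ that are missing in (9). By (8) with $i=0$,
$$\int_{2w}^\infty e^q\ge Ne^{-2w}.$$
Next, $Q_t$ is $(1-t)$-Lipschitz, so $q_t(z+h)\le q_t(z)-2w$. Also $q\ge q_t$. With (7), these give
$$\int_0^he^q\ \ge\ \int_0^\infty e^{q_t}-\int_h^\infty e^{q_t}\ \ge\ (1-e^{-2w})\int_t^1e^{s^*}.$$
Substituting both bounds in (9) and using (4),
$$\int_0^te^\sigma\le c_w\Delta+(1+\delta_w)N-(1+\delta_w)\int_t^1e^{s^*}.$$
Subtract $\int_0^te^{s^*}$, and use $\delta_w\ge0$ and $\int_0^1e^{s^*}=N+\Delta$. ∎

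### D. Competitive Ratio Computation

**Theorem 1.** *Let the battery be unlimited and $0<w\le\min\{1,\rho\}$. For every $P$, TILT$(w)$ is $\max\{c_w,1+M\delta_w\}$-competitive. In particular, $\mu^*\le\Gamma(M)$ when $\rho\ge1$. The same factor bounds $\mathbb E[G]/\mathbb E[G_{\rm OPT}]$ for any random input with $\mathbb E[D]\ge E_0/m$.*

*Proof.* Take any schedule $s^*$ with a sourcing of cost $g$. Then $E^*(t)-H(t)\le g$ for all $t$. By (3) and Lemmas 1 and 2,
$$G\le g+(c_w-1)\Delta+\delta_wN.$$
Use (5) and let $g$ decrease to $G_{\rm OPT}$:
$$G\le G_{\rm OPT}+(c_w-1)(G_{\rm OPT}-D)+\delta_wN.\tag{10}$$
Both (10) and $G_{\rm OPT}-D\ge0$ hold for every harvest. Under Assumption 1 we have $N\le MD$, so the last two terms of (10) sum to at most $\max\{c_w-1,M\delta_w\}\,G_{\rm OPT}$. For a random input, first take expectations in (10) and then use $N\le M\,\mathbb E[D]$. ∎

For $m\le(e/2-1)/(\sinh1-1)\approx2.05$, the minimum defining $\Gamma(m)$ is at $w=1$. For larger $m$ it is at the root of $c_w=1+m\delta_w$. As $w\to0$,
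$$c_w=\frac1{2w}+\frac12+O(w),\qquad \delta_w=\frac{w^2}6\big(1+O(w^2)\big).$$
Hence $(\Gamma-1)(\Gamma-\frac12)^2=\frac m{24}\big(1+O(\Gamma^{-2})\big)$. This gives the expansion in the abstract, with $w\sim(3/m)^{1/3}$.

### E. A Matching Lower Bound

**Theorem 2.** *Let the battery be unlimited, $m>1$ and $R<\Gamma(m)$. There is a $P$ such that, for all large $\rho$, no online algorithm is $R$-competitive. This holds even if the harvest is known to be $H(t)=(1-1/m)E_0t$. Consequently,*
$$\lim_{\rho\to\infty}\ \sup_P\ \mu^*=\Gamma(m).$$

We may assume $R>1$. For a schedule write $J=\int_0^1e^s=E(1)+1$, and let $\hat J$ be this quantity for $\hat s$. For $n$ packets define
$$v_n(\rho)=\sup_{\rm ALG}\ \inf_{r_1,\dots,r_{n-1}}e^{-\rho}\big(R\hat J-J_{\rm ALG}\big),\qquad v=\inf_n\ \limsup_{\rho\to\infty}v_n(\rho).$$
The supremum is over deterministic online algorithms that see only packet arrivals. Releasing all packets at time $0$ shows that $v\le R-1$.

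**Lemma 3.** *If $v>0$, and $u>0$ is defined by $v=Re^{-2u}$, then $R\ge c_u$.*

*Proof.* Fix an integer $K\ge2$ and $\eta>0$. Choose $n$ such that $v_n(\rho')<v+\eta$ for all large $\rho'$. By the definition of $v$, along some sequence $\rho\to\infty$ there are algorithms for $Kn$ packets with
$$J_{\rm ALG}\le R\hat J-(v-\eta)e^\rho\quad\text{on every input.}\tag{11}$$
In the *base input*, $n$ packets arrive at each time $j/K$, for $0\le j<K$. Let $F_j=e^{-\rho}\int_0^{j/K}e^s$ for the algorithm's schedule on this input. We claim that, for large $\rho$ in the sequence,
$$F_j\le v(e^{2uj/K}-1)+\eta'\quad(1\le j\le K),\qquad\text{where }\eta'=\eta(2+e^{2u}).\tag{12}$$
For $j=K$ this follows from (11), since $\hat J=e^\rho$ on the base input.

For $j<K$, put $t=j/K$ and $\varepsilon=2ut(1-t)/\rho$. Follow the base input before $t$, and release nothing in $[t,t+\varepsilon)$. Release the other packets in $n$ groups of $K-j$, the first group at time $t+\varepsilon$. The groups form an $n$-packet problem on $[t+\varepsilon,1]$ with mean rate
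$$\rho'=\frac{\rho(1-t)}{1-t-\varepsilon}=\rho+2ut+o(1).$$
The algorithm induces an online algorithm for this problem: set its rate to zero while it serves earlier packets. This only lowers $\int e^s$. After rescaling time, the choice of $n$ gives arrival times for the groups such that
$$R\hat J'-\int_{t+\varepsilon}^1e^s<(v+\eta)(1-t-\varepsilon)e^{\rho'},$$
where $\hat J'$ is the least value of $\int_{t+\varepsilon}^1e^s$ for the groups alone.

Offline, the earlier packets can be sent during $[0,t+\varepsilon]$ at the constant rate
$$\rho''=\frac{\rho t}{t+\varepsilon}=\rho-2u(1-t)+o(1),$$
which is feasible because $\rho''\le\rho$. So $\hat J\le(t+\varepsilon)e^{\rho''}+\hat J'$. Before time $t$ the algorithm acts as on the base input, so (11) gives
$$F_j\le Rte^{-2u(1-t)}+(v+\eta)(1-t)e^{2ut}-v+\eta+o(1).$$
Since $Re^{-2u}=v$, this proves (12).

Let $f_j=F_j-F_{j-1}$ and $y_j=v(e^{2uj/K}-e^{2u(j-1)/K})$. Jensen's inequality on each of the $K$ intervals, with $\int_0^1s=\rho$, gives $\sum_j\ln(Kf_j)\ge0$. The $y_j$ increase, so (12) and summation by parts give $\sum_j(f_j-y_j)/y_j\le\eta'/y_1$. By concavity of the logarithm,
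$$0\le\sum_j\ln(Kf_j)\le\sum_j\ln(Ky_j)+\frac{\eta'}{y_1}.$$
Let $\eta\to0$, divide by $K$, and let $K\to\infty$. We obtain
$$0\le\int_0^1\ln(2uve^{2ut})\,dt=\ln(2uRe^{-u}),$$
which says $R\ge c_u$. ∎

*Proof of Theorem 2.* Suppose that, for every $P$, there are $R$-competitive algorithms for the stated harvest at arbitrarily large $\rho$.

For the schedule $\hat s$, the function $E(t)-H(t)$ is convex, zero at $0$ and positive at $1$. By (3), $G_{\rm OPT}\le\hat J-1-H(1)$. The online cost is at least $J_{\rm ALG}-1-H(1)$. Hence
$$R\hat J-J_{\rm ALG}\ge(R-1)(1+H(1)),$$
and so $v\ge(R-1)(1-1/m)>0$.

By Lemma 3, $R\ge c_u\ge e/2$. So $R=c_w$ for some $w\in(0,1]$, and $w\le u$ because $c$ decreases on $(0,1]$. By (4),
$$(R-1)(1-1/m)\le Re^{-2u}\le c_we^{-2w}=R-1-\delta_w.$$
Thus $R\ge1+m\delta_w$ as well, and $R\ge\Gamma(m)$, a contradiction. The limit now follows from Theorem 1, since $M\to m$ and $\Gamma$ is continuous. ∎

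*Discussion:* The exponent has a simple informal explanation. A delay of relative size $x$, in packets or in harvest, costs an informed scheduler about $x^2$ and an unprepared one about $x$. A tilt builds a reserve of order $w$ of both data and charge, at a cost of order $w^2$. The ratio is then about $mw^2$ if nothing happens, and about $1/w$ if the reserve is overrun. These balance at $w\approx m^{-1/3}$.

## IV. Finite Battery

A reserve of charge needs room in the battery. We now give the offline schedule capacity $\gamma E_0$ with $\gamma\in(0,\infty]$, and the online algorithm capacity $(\gamma+\beta)E_0$ with $\beta\ge0$. Equal batteries correspond to $\beta=0$.

### A. Competitive Ratio Analysis of TILT

**Lemma 4.** *Let the power $p$ be sourced greedily with capacity $(\gamma+\beta)E_0$ at cost $G$. Let $p^*$ be sourced from the same harvest with capacity $\gamma E_0$ at cost $g$. Then*
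$$G\le g+\max\Big\{\sup_t\int_0^t(p-p^*),\ \int_0^1(p-p^*)^+-\beta E_0\Big\}.$$

*Proof.* The times at which the greedy battery is full form a closed set, since the charge has no downward jumps. Take each component of the complement in which the grid is used, and cut it off where grid use ends. This gives disjoint intervals $I$, open on the right, that carry all the grid energy. In each of them nothing is lost, and the charge tends to zero at the right end.

At most one interval contains time $0$. There the greedy sourcing buys $\int_Ip-H(I)$, where $H(I)$ is the harvest in $I$. The other sourcing buys at least $\int_Ip^*-H(I)$.

Every other interval starts with a full battery. There the greedy sourcing buys $\int_Ip-H(I)-(\gamma+\beta)E_0$, and the other buys at least $\int_Ip^*-H(I)-\gamma E_0$.

Sum over the intervals. The first term of the maximum applies if there is no interval of the second kind, and the second term applies otherwise. ∎

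**Lemma 5.** *For every $w>0$ and every schedule $s^*$ with excess $\Delta$,*
$$\int_0^1(e^\sigma-e^{s^*})^+\le(c_w-1+3w)\Delta+(\delta_w+3w)N.$$

*Proof.* Let $\hat\Delta\le\Delta$ be the excess of $\hat s$, and put $k=c_w-1>0$. If $t$ lies in the step of $\hat s$ that begins at $r_i$, then $\hat s(t)\le\rho_i$, because $\rho_i$ is the mean of $\hat s$ on $[r_i,1]$. Hence $\sigma\ge\hat s-w$, and $(e^{\hat s}-e^\sigma)^+\le we^{\hat s}$. Adding the integral of this to Lemma 2 for $\hat s$ at $t=1$,
$$\int_0^1(e^\sigma-e^{\hat s})^+\le k\hat\Delta+\delta_wN+w(N+\hat\Delta).\tag{13}$$

Since $\hat s$ minimizes $\int e^s$ over the convex set of schedules, $\int e^{\hat s}(s^*-\hat s)\ge0$. Therefore $\int e^{\hat s}\varphi(s^*-\hat s)\le\Delta-\hat\Delta$. By (2), $(1-e^y)^+\le k\varphi(y)+1/(2k)$. Moreover $1/(2k)=w/(e^w-2w)\le2w$. Thus
$$\int_0^1(e^{\hat s}-e^{s^*})^+\le k(\Delta-\hat\Delta)+2w(N+\hat\Delta).\tag{14}$$
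Add (13) and (14). ∎

**Theorem 3.** *For all $P$, $\gamma$, $\beta$ and $0<w\le\min\{1,\rho\}$, the competitive ratio of TILT$(w)$ is at most*
$$\max\big\{c_w+3w,\ \ 1+M\delta_w+(3wM-\beta m)^+\big\}.$$

*Proof.* Lemmas 1, 2, 4 and 5 give
$$G\le g+(c_w-1+3w)\Delta+\delta_wN+(3wN-\beta E_0)^+.$$
By Assumption 1, the last two terms sum to at most $\big(M\delta_w+(3wM-\beta m)^+\big)D$. Now apply (5). ∎

In particular, if $\beta\ge3\kappa w$, the bound of Theorem 1 grows by at most $3w$, whatever the value of $\gamma$.

### B. The Optimal Order at a Fixed Rate

**Theorem 4.** *Fix $\rho>0$ and $\gamma\in(0,\infty]$. Uniformly in $P\ge1$, $m>1$ and $\beta\ge0$,*
$$\mu^*=\begin{cases}\Theta(m^{1/3}),&\gamma\ge1,\\[2pt] \Theta\big(\max\{m^{1/3},\ \min\{m^{1/2},1/\beta\}\}\big),&\gamma<1,\end{cases}$$
*with constants depending only on $\rho$ and $\gamma$. The lower bounds hold even if all packets are known to arrive at time $0$.*

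*Proof of the upper bounds.* If $\gamma\ge1$, the greedy battery never overflows, because $H(1)<E_0$. So the proof of Theorem 1 applies, and we take $w=\min\{1,\rho\}\,m^{-1/3}$.

If $\gamma<1$, let $\Psi$ be the claimed order and apply Theorem 3 with $w=\min\{1,\rho\}/(3\kappa\Psi)$. Then $c_w+3w=O(\Psi)$ and $M\delta_w=O(m/\Psi^2)=O(\Psi)$. Also $3wM\le m/\Psi$. This is at most $\beta m$ if $\Psi\ge1/\beta$. Otherwise $\Psi=m^{1/2}$, and $m/\Psi=\Psi$.

*Proof of the lower bounds.* Release all packets at time $0$ and consider an $R$-competitive algorithm. Every harvest below has $D=E_0/m$. By (1) and energy balance, the algorithm's cost satisfies
$$G\ge D+N\int_0^1\varphi(s-\rho)+L(1).\tag{15}$$
Let $\theta=(1-\gamma)/2$ if $\gamma<1$, and $\theta=1/2$ otherwise. We use three harvests that agree before time $\theta$.

*(a) Steady harvest.* Let $H_0(t)=\min\{E_0t,\ E_0-D\}$. The constant rate $\rho$ costs $D$. So $R\ge1$, and we may assume $m\ge2/\theta$. Define the algorithm's reserve at time $\theta$ by
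$$x=\big(\theta-E(\theta)/E_0\big)^+.$$
It is the same for all three harvests. By (15), $\int\varphi(s-\rho)\le R/m$. By (2) and the Cauchy–Schwarz inequality,
$$x\le\kappa\int_0^\theta(1-e^{s-\rho})^+\le\kappa\sqrt{R/m}.\tag{16}$$

*(b) A burst, for $\gamma<1$.* Let $H_1(t)=\min\{E_0t+\gamma E_0\mathbf 1_{t\ge\theta},\ E_0-D\}$. The constant rate $\rho$ loses no energy and again costs $D$. Since $\theta+\gamma=1-\theta\le1-1/m$, we have $H_1(\theta)=(\theta+\gamma)E_0$. So the algorithm loses at least $(x-\beta)E_0$ by time $\theta$. By (15),
$$x\le\beta+R/m.\tag{17}$$

*(c) A pause.* Let $0<\varepsilon\le\varepsilon_0=\min\{\theta/2,\gamma\}$. Let $H_2=E_0\theta$ on $[\theta,\theta+\varepsilon)$, and $H_2=H_0$ elsewhere.

Offline, use power $E_0\theta/(\theta+\varepsilon)$ until time $\theta+\varepsilon$, and then the constant rate that finishes at time $1$. Both rates are within $3\varepsilon/\theta$ of $\rho$. No grid energy is used in the first phase. In the second phase the power is at least $E_0$, so the battery drains and stays empty. The charge never exceeds $\varepsilon E_0$, so nothing is lost. By (1),
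$$G_{\rm OPT}\le E_0(1/m+K_1\varepsilon^2),\qquad K_1=K_1(\rho,\gamma).$$

Suppose $\varepsilon\ge4x$, and let $Y$ be the energy the algorithm spends during the pause. If $Y\ge\varepsilon E_0/2$, then $G\ge Y-xE_0\ge\varepsilon E_0/4$. Otherwise the mean of $1-e^{s-\rho}$ over the pause is at least $1/(2\kappa)$. Then (2), Jensen's inequality and (15) give $G\ge N\varepsilon/(8\kappa^2)=\varepsilon E_0/(8\kappa)$. In both cases,
$$\frac{\varepsilon}{8\kappa}\le R\Big(\frac1m+K_1\varepsilon^2\Big).$$

Now take $\varepsilon=\max\{4x,m^{-1/2}\}$. If $\varepsilon\le\varepsilon_0$, the last inequality gives $R\varepsilon\ge1/(8\kappa(1+K_1))$. If not, then $R\varepsilon\ge\varepsilon_0$. So for some $k_1=k_1(\rho,\gamma)>0$,
$$R\,\max\{4x,\ m^{-1/2}\}\ge k_1.\tag{18}$$

By (16) and (18), $4\kappa R^{3/2}m^{-1/2}\ge k_1$, so $R=\Omega(m^{1/3})$. For $\gamma<1$, (17) and (18) give
$$4\beta R+4R^2/m+Rm^{-1/2}\ge k_1.$$
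One of the three terms is at least $k_1/3$, so $R=\Omega(\min\{m^{1/2},1/\beta\})$. ∎

### C. The Competitive Ratio of EH-ON

**Theorem 5.** *With an unlimited battery, the competitive ratio of EH-ON is at most $\sqrt{M/2}+O(1)$, with an absolute implied constant. For fixed $\rho$ it is $\Theta(\sqrt m)$, uniformly in $P$.*

*Proof.* If all packets arrive at time $0$, EH-ON uses the constant rate $\rho$. So $x=0$ in (18), which gives the lower bound.

For the upper bound, the rate of ON at time $t$ is at most $\max_{r_i\le t}\rho_i\le\sigma(t)+w$, for any $w>0$. Lemma 2 at $t=1$ gives $\int_0^1e^\sigma\le c_w\Delta+(1+\delta_w)N$. Using Lemma 2 once more,
$$\int_0^t(e^{\sigma+w}-e^{s^*})\le\int_0^t(e^\sigma-e^{s^*})+(e^w-1)\int_0^1e^\sigma\le(e^wc_w-1)\Delta+\big(e^w(1+\delta_w)-1\big)N.$$
As in Theorem 1, the ratio is therefore at most
$$\max\Big\{\frac{e^{2w}}{2w},\ 1+M\Big(\frac{e^{2w}-1}{2w}-1\Big)\Big\}.$$
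Take $w=(2M)^{-1/2}$. ∎

*Discussion:* By (18), an algorithm with ratio $R=o(\sqrt m)$ must hold a reserve of order $1/R$. EH-ON holds none. With equal batteries and $\gamma<1$, a burst that exactly fills the offline battery pushes the reserve out, so no algorithm improves on the square root. Extra capacity protects the reserve, and the ratio falls like $1/\beta$ as $\beta$ goes from $m^{-1/2}$ to $m^{-1/3}$.

## V. Numerical Values

The table evaluates the formula for $\Gamma$; no simulation is involved.

| $m$ | Renewable share $1-1/m$ | Best tilt $w$ | $\Gamma(m)$ |
|---|---|---|---|
| 10 | 90% | 0.570 | 1.55 |
| 100 | 99% | 0.283 | 2.34 |
| 1000 | 99.9% | 0.138 | 4.17 |

The hybrid experiments of [1] use $P=400$ and $\rho=2\ln2$. For these values and $m=100$, the guarantee $m(1+\ln P)$ is about $700$, while Theorem 1 gives $\Gamma(400/3)\approx2.5$.

## VI. Conclusions

With an unlimited battery, the cost of scheduling online grows as the cube root of the inverse grid share, and in the high-rate limit its worst case over $P$ is exactly $\Gamma(m)$. The algorithm that attains this chooses its rates without looking at the harvest. A battery holding a fixed fraction $\gamma<1$ of $E_0$ changes the cube root to a square root, and a vanishing amount of extra storage changes it back.

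At a fixed rate, and for equal finite batteries, we have determined the order of the optimal ratio but not its leading constant. The regime in which $\rho\to0$ as $m$ grows is also open, as is the variant in which each packet must be sent at a single rate.

## References

[1] A. Deshmukh and R. Vaze, "Online energy efficient packet scheduling for a common deadline with and without energy harvesting," arXiv:1602.01560, 2016.

[2] E. Uysal-Biyikoglu, B. Prabhakar, and A. El Gamal, "Energy-efficient packet transmission over a wireless link," *IEEE/ACM Trans. Netw.*, vol. 10, no. 4, 2002.

[3] J. Yang and S. Ulukus, "Optimal packet scheduling in an energy harvesting communication system," *IEEE Trans. Commun.*, vol. 60, no. 1, 2012.

[4] J. Gong, S. Zhou, and Z. Niu, "Optimal power allocation for energy harvesting and power grid coexisting wireless communication systems," arXiv:1303.3651, 2013.

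[5] R. Vaze, "Competitive ratio analysis of online algorithms to minimize data transmission time in energy harvesting communication system," arXiv:1112.5557, 2011.

[6] J. Gomez-Vilardebo and D. Gündüz, "Competitive analysis of energy harvesting wireless communication systems," in *Proc. European Wireless*, 2014.

[7] F. Yao, A. Demers, and S. Shenker, "A scheduling model for reduced CPU energy," in *Proc. IEEE FOCS*, 1995.

[8] N. Bansal, T. Kimbrel, and K. Pruhs, "Speed scaling to manage energy and temperature," *J. ACM*, vol. 54, no. 1, 2007.

[9] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed scaling with a solar cell," *Theoret. Comput. Sci.*, vol. 410, 2009.

[10] C.-K. Chau, G. Zhang, and M. Chen, "Cost minimizing online algorithms for energy storage management with worst-case guarantee," arXiv:1511.07559, 2015.

[11] Ł. Kruk, J. Lehoczky, K. Ramanan, and S. Shreve, "An explicit formula for the Skorokhod map on $[0,a]$," *Ann. Probab.*, vol. 35, no. 5, 2007.
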